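# Exact Conflict Analysis for Timed Contract Automata with Difference Constraints: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed contract automata model agreements whose norms are subject to real-time constraints. Their existing conflict analysis, due to Azzopardi and Pace, builds an exponentially large automaton and can report conflicts which never occur. For automata whose clock predicates are Boolean combinations of difference constraints, we give a sound and complete analysis which runs in polynomial space. We then prove a dichotomy. Fix the clocks, fix a finite set of time windows over the non-global clocks for persistent norms to use, and write constants in unary. Conflict-freedom is coNP-complete if an explicit graph on the windows is acyclic, and PSPACE-complete otherwise. When the windows are not fixed, the problem is coNP-complete for reset-free automata, and PSPACE-complete already with one clock.

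## 1. Introduction

Conflicts between the clauses of a contract can be detected automatically in several discrete-time formalisms, including the contract logic CL [10] and contract automata [3]. Less is known in the presence of deadlines. C-O Diagrams have been analysed by translation into timed automata [6]. Kharraz et al. [14] characterise conflicts in a flat metric-time normative logic through satisfiability, and Mustafa et al. [17] compare the temporal constraints of ODRL policies. Timed contract automata [7] raise a further difficulty, since a *persistent* norm remains in force after the state which introduced it has been left.

The closest work to ours is that of Azzopardi and Pace [2]. They flatten a timed contract automaton into an exponentially larger one without persistent norms. They prove that the original is conflict-free if no state of the flattening carries opposing norms with jointly satisfiable time constraints. The converse fails. For example, a contract may avoid a conflict by forbidding the action which leads to it, and the test will still report the conflict. They suggest that completeness might be obtained by a further reduction to timed automata reachability, and leave this open.

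In this paper we make the analysis complete and determine its cost. Throughout, clock predicates are Boolean combinations of constraints $x\bowtie c$ and $x-y\bowtie c$, and, as in [2], there are no timeout transitions. We call the time constraint of a norm its *window*.

1. Conflict-freedom is decidable in polynomial space (Theorem 2).
2. Fix the clocks, and a finite set $\Gamma$ of windows over the non-global clocks. Let each persistent norm have a window which is in $\Gamma$ or mentions only the global clock, and write constants in unary. Conflict-freedom is coNP-complete if the *relay graph* of $\Gamma$ is acyclic, and PSPACE-complete if it has a cycle (Theorem 3).
3. With binary constants, conflict-freedom is coNP-complete for reset-free automata, and for one-clock automata whose persistent norms use a bounded number of windows. Without that bound, it is PSPACE-complete for one clock (Theorem 4). By contrast, reachability in one-clock timed automata is NL-complete [16].

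The first result follows the route suggested in [2], using the standard region technique [1,5] on the fly. Our main contribution is the classification. It rests on a bound on the length of the shortest trace exhibiting a conflict (Theorem 1), which under the acyclicity condition of item 2 is polynomial, although there are exponentially many possible sets of active norms.

Sections 2 and 3 recall the model and the notion of conflict. Section 4 bounds the length of conflicting traces, and Section 5 gives the analysis and its complexity. Section 6 revisits the case study of [2], and Section 7 concludes. The longer proofs are in Appendix A.

## 2. Background

We use the model of [7] as presented in [2], in slightly more compact notation.

There are finitely many clocks, including a global clock $\gamma$. A *valuation* $v$ gives each clock a non-negative real value, and $v+\delta$ advances every clock by $\delta$. A *reset* $\rho$ assigns non-negative rationals to some clocks other than $\gamma$, and $v\oplus\rho$ is $v$ overridden by $\rho$. A *predicate* is a Boolean combination of atoms $x\bowtie c$ and $x-y\bowtie c$, where $c$ is rational and ${\bowtie}\in\{<,\le,=,\ge,>\}$. Constants are written in binary unless stated otherwise. A valuation $v$ *closes* a predicate $\tau$ if $\tau(v+\delta)$ is false for every $\delta\ge0$. This is written $v>\max(\tau)$ in [2].

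We treat a pair $p:a$ of a party and an action as a single *action* $\ell$. A *label* is an action or the attempt of an action. A *norm* is an obligation $\mathcal O_\tau(\ell)$, a prohibition $\mathcal F_\tau(\ell)$ or a permission $\mathcal P_\tau(\ell)$, and the predicate $\tau$ is its *window*.

**Definition 1.** A *timed contract automaton* $M=\langle Q,q_0,\to,\mathit{pers},\mathit{eph}\rangle$ has a finite set of states $Q$, an initial state $q_0$, and finitely many transitions $q\xrightarrow{\ell\mid g\mapsto\rho}q'$, each with an action, a guard predicate and a reset. Each state $q$ carries finite sets $\mathit{pers}(q)$ and $\mathit{eph}(q)$ of persistent and ephemeral norms. We assume determinism: simultaneously enabled transitions with the same source and action have the same target and reset.

We write $m$ for the number of persistent norms of $M$ plus the number of its ephemeral norms. We call $M$ *reset-free* if all its resets are empty, and *one-clock* if its predicates and resets together mention at most one clock.

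A *configuration* $(q,v,P,E)$ consists of a state, a valuation, and the *active* persistent and ephemeral norms. The initial configuration is $(q_0,\mathbf 0,\mathit{pers}(q_0),\mathit{eph}(q_0))$. Each event occurs a delay $\delta\in\Delta$ after the previous event, or after time 0 if it is the first. Here $\Delta$ is fixed to be either $(0,\infty)$ or $[0,\infty)$, and our theorems hold for both choices. The *reading* of the event is $u=v+\delta$. All its coordinates lie in $\Delta$, and we use the word reading for any valuation with this property.

**Deontic semantics:** An event *closes* a window if its reading does. It *hits* $\mathcal O_\tau(\ell)$ or $\mathcal F_\tau(\ell)$ if its label is $\ell$ and its reading satisfies $\tau$. It hits $\mathcal P_\tau(\ell)$ if its label is the attempt of $\ell$ and its reading satisfies $\tau$. Whether or not a norm is active, we use the following terms.

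| Norm | An event *satisfies* it by | An event *violates* it by |
|---|---|---|
| obligation | hitting it | closing its window |
| prohibition or permission | closing its window | hitting it |

No event both satisfies and violates the same norm. An event which violates an active norm leads to the failure outcome $\bot$. Otherwise the norms it satisfies are removed from $P$ and $E$, leaving $P'$ and $E'$.

**Temporal semantics:** The temporal step follows the deontic step. If the event is an action $\ell$ and there is a transition $q\xrightarrow{\ell\mid g\mapsto\rho}q'$ with $g(u)$, this transition *fires*, giving $(q',u\oplus\rho,P'\cup\mathit{pers}(q'),\mathit{eph}(q'))$. Otherwise the next configuration is $(q,u,P',E')$.

A *run* is a finite sequence of such steps which starts in the initial configuration and avoids $\bot$.

## 3. Normative Conflicts

We keep the notion of conflict of [2].

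**Definition 2.** A configuration $(q,v,P,E)$ is *conflicting* if $P\cup E$ contains a prohibition $\mathcal F_\sigma(\ell)$ together with $\mathcal O_\tau(\ell)$ or $\mathcal P_\tau(\ell)$, where $\sigma(v)$ and $\tau(v)$ both hold. A *witness* is a run ending in a conflicting configuration. The automaton is *conflict-free* if it has no witness.

A conflict involves only two norms, but a witness has to comply with all the others on the way. A complete analysis must therefore take every norm into account.

## 4. From Timed Traces to Short Witnesses

We first make the clock information finite. We then identify a condition on windows under which every sufficiently long witness can be shortened, even if it never repeats a set of active norms.

**Abstracting clocks:** Let $U$ be a set of valuations which contains $\mathbf 0$ and is closed under delays and the resets of $M$. A *clock abstraction* for $M$ is an equivalence $\approx$ on $U$ with finitely many classes such that, whenever $v\approx v'$:

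- (A1) $v$ and $v'$ satisfy the same guards and windows of $M$;
- (A2) $v\oplus\rho\approx v'\oplus\rho$ for every reset $\rho$ of $M$;
- (A3) for every $\delta>0$ there is a $\delta'>0$ with $v+\delta\approx v'+\delta'$.

The *abstract configuration* of $(q,v,P,E)$ is $(q,[v],P,E)$, where $[v]$ is the class of $v$.

**Lemma 1.** *Let $v\approx v'$. For every event from state $q$ and valuation $v$, there is an event from $q$ and $v'$ with the same label and an equivalent reading. Any two such events satisfy and violate the same norms, enable the same transitions, and lead to equivalent valuations.*

*Proof.* Match a zero delay by a zero delay, and a positive delay using (A3). By (A1) and (A3), equivalent readings satisfy the same guards and windows, and close the same windows. The last claim follows from (A2). ∎

**Lemma 2.** *Let $M$ have $\kappa$ clocks, and let $C$ be the largest absolute value of its constants after scaling them to integers. Then $M$ has a clock abstraction with $(C+2)^{O(\kappa^2)}$ classes. If $M$ is reset-free or one-clock, it has one with $O(|M|)$ classes.*

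*In each case the classes have descriptions of polynomial size. Given an abstract configuration, a label and a class $R$, one can decide in polynomial time whether the next reading can lie in $R$, and compute the outcome of that event.*

The proof adapts the usual regions [1] to differences and constant resets, as in [5,12].

**Relaying between windows:** The active persistent norms with a given window act as a memory. Entering a state writes to it, an event inside the window can read it, and an event closing the window erases it. The following graph records when one such memory can be copied into another.

**Definition 3.** The *relay graph* $G(\Gamma)$ of a finite set of windows $\Gamma$ has vertex set $\Gamma$, and an edge $\tau\to\sigma$ if both of the following hold:

- (R1) some reading closes $\sigma$ and does not close $\tau$;
- (R2) some reading satisfies $\tau$ and does not close $\sigma$.

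Both conditions are sentences of linear real arithmetic, so the graph is computable. By (R1) it has no loops. We give three examples.

- Windows over a single clock always give an acyclic graph. The sets of readings which close them are upward closed in that clock, and so form a chain under inclusion. By (R1), this set grows strictly along every edge.
- The windows $x\le1$ and $y\le1$ form a cycle, as the readings $(1,1)$, $(1,2)$ and $(2,1)$ show.
- The windows $\tau_i=(x_i\le1\wedge x_{i-1}>1)$, with $i$ taken modulo 3, form a directed triangle. The readings $(x_i,x_{i+1},x_{i-1})=(1,2,2)$ and $(1,\frac12,2)$ give the edge $\tau_i\to\tau_{i+1}$. There is no reverse edge, since every reading satisfying $\tau_{i+1}$ closes $\tau_i$. Thus a set of windows can be cyclic although each of its pairs is acyclic.

**Cutting a witness:** Fix a clock abstraction, and a witness with configurations $(q_k,v_k,P_k,E_k)$ at *positions* $k=0,\dots,L$. Event $k$ leads to position $k$. Fix also a conflicting pair of norms at position $L$.

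Position $k$ is an *entry* if $k=0$ or event $k$ fires a transition. An entry $k$ *activates* the norms of $\mathit{pers}(q_k)$, and has $E_k=\mathit{eph}(q_k)$. For each norm of the conflicting pair which lies in $P_L$, the last entry activating it is called an *anchor*.

A persistent norm is *exposed* at $k$ if some event after $k$ satisfies or violates it, and the first such event violates it. Since the witness avoids $\bot$,

$$\text{no norm of }P_k\text{ is exposed at }k.\tag{1}$$

**Lemma 3.** *Let $i<j$ be entries with $q_i=q_j$ and $v_i\approx v_j$. If no anchor lies in $(i,j]$ and no norm of $P_i$ is exposed at $j$, then there is a shorter witness.*

The proof deletes events $i+1,\dots,j$ and replays the remaining ones using Lemma 1.

We check the exposure condition one window at a time. Divide the positions into *$\tau$-epochs*, starting a new epoch at each $k$ for which event $k$ closes $\tau$. Event $k$ belongs to the epoch of position $k$. Each entry is of exactly one of three kinds:

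- it is *$\tau$-fresh* if it is the first entry of its epoch;
- it is *$\tau$-busy* if it is not fresh, and some later event of its epoch has a reading satisfying $\tau$;
- it is *$\tau$-spent* otherwise.

An event is a *$\tau$-milestone* if, for some persistent obligation with window $\tau$, it is the last event of its epoch to hit that obligation. An epoch has at most $m$ milestones.

**Lemma 4.** *Let $i<j$ be entries with $q_i=q_j$. No norm of $P_i$ with window $\tau$ is exposed at $j$, provided one of the following holds:*

- *(a) $i$ and $j$ lie in the same $\tau$-epoch, and no $\tau$-milestone lies in $(i,j]$;*
- *(b) $i$ is $\tau$-fresh;*
- *(c) $i$ and $j$ are both $\tau$-spent.*

Each case follows from (1). Only busy entries in different epochs remain an obstacle to repeated cutting, and the relay graph controls them. A *span* of $\tau$ is a non-empty set consisting of all the $\tau$-busy entries of one $\tau$-epoch.

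**Lemma 5.** *Let $G(\Gamma)$ be acyclic. If a set of consecutive entries is covered by a family of spans of windows in $\Gamma$, then it is covered by at most $|\Gamma|$ members of the family.*

The proof shows that successive spans of a minimal cover give edges of $G(\Gamma)$.

Call a window *absolute* if it mentions only clocks which $M$ never resets. Let $\Gamma_M$ be the set of non-absolute windows of the persistent norms of $M$.

**Theorem 1.** *Let $M$ have a clock abstraction with $K$ classes. Put $d=|\Gamma_M|$ and $N=2^d|Q|K$. If $G(\Gamma_M)$ is acyclic and $M$ is not conflict-free, then $M$ has a witness of length less than*

$$(2m+3)(m+1)\,K\,(N+1)^{d+1}\,\bigl(d(m+1)\bigr)^d,$$

*where $0^0=1$.*

The proof eliminates the windows one at a time using Lemma 5, and applies Lemmas 3 and 4 at each stage. For fixed $d$ the bound is polynomial in $|Q|$, $K$ and $m$. The number of norms sharing a window, the absolute windows and the windows of ephemeral norms are all unrestricted.

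## 5. Conflict Analysis

The *conflict graph* of $M$ has the abstract configurations as its vertices, for an abstraction from Lemma 2. There is an edge from one vertex to another if some non-violating event leads from a representative of the first to a representative of the second. By (A1), being conflicting is a property of the vertex. The analysis searches this graph from the initial vertex, generating successors as it needs them.

**Theorem 2.** *A timed contract automaton $M$ whose predicates are Boolean combinations of difference constraints is conflict-free if and only if no conflicting vertex of its conflict graph is reachable. This can be decided in polynomial space. It can also be decided in time $2^mK^2|M|^{O(1)}$, where $K$ is the number of classes.*

*Proof.* Every run projects to a path from the initial vertex. Conversely, by Lemma 1 and induction, every such path is the projection of a run. This proves the equivalence.

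A vertex has a description of polynomial size. By Lemma 2, a nondeterministic machine can follow a path by guessing a label and a class at each step, storing only the current vertex. Savitch's theorem [18] then gives the space bound. For the time bound, search the at most $|Q|K2^m$ vertices, trying every label and class at each. ∎

**Norms as memory:** Our lower bounds share one construction. Let $X$ be a non-empty set of non-global clocks. A *script* is a finite directed graph with a start node and a node $\mathit{bad}$. The edges leaving a node are labelled by distinct actions. Each node $s$ carries a rational reading $u_s$ of the clocks in $X$, and a set $\mathit{pers}(s)$ of norms with windows over $X$. The norms of a script are either all prohibitions or all obligations.

An *execution* begins at the start node, with the norms of that node active. To follow an edge $s\xrightarrow{\ell}s'$ it performs the event with label $\ell$ and reading $u_s$, which must violate no active norm. It then removes the satisfied norms and adds $\mathit{pers}(s')$.

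**Lemma 6.** *A script can be translated in polynomial time into a timed contract automaton over $X\cup\{\gamma\}$, with the same persistent norms, which has a witness if and only if some execution reaches $\mathit{bad}$. The constants in its guards and resets are coordinates of the readings $u_s$, or differences of these. If $|X|=1$, the automaton is one-clock and all its resets are to zero.*

Scripts let us store data in sets of norms. One window is enough to store a truth assignment, and a cycle of windows is enough to rewrite a Turing machine tape indefinitely.

**Lemma 7.** *Let $\tau$ be a window over $X$ which some reading satisfies. Conflict-freedom is coNP-hard for automata over $X\cup\{\gamma\}$, with constants from a fixed finite set, whose persistent norms are prohibitions with window $\tau$. For $\tau=\mathit{true}$, no clock needs to be mentioned or reset.*

**Lemma 8.** *Let $\Gamma$ be a finite set of windows over $X$ such that $G(\Gamma)$ has a cycle. Conflict-freedom is PSPACE-hard for automata over $X\cup\{\gamma\}$, with constants from a fixed finite set, whose persistent norms have windows in $\Gamma$. This holds when all persistent norms are prohibitions, and also when all are obligations.*

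**The dichotomy:** Fix a non-empty finite set $X$ of non-global clocks and a finite set $\Gamma$ of windows over $X$. A *$\Gamma$-automaton* has clocks $X\cup\{\gamma\}$, and each of its persistent norms has a window which is in $\Gamma$ or mentions no clock other than $\gamma$. Its guards, resets and ephemeral norms are as in Section 2, without further restriction.

We write its constants in unary, as numerators over a common unary denominator. This isolates the cost of the norms, because with binary constants reachability in two-clock timed automata is already PSPACE-complete [9].

**Theorem 3.** *For every such $X$ and $\Gamma$, conflict-freedom of $\Gamma$-automata with unary constants is coNP-complete if $G(\Gamma)$ is acyclic, and PSPACE-complete otherwise.*

*Proof.* If $G(\Gamma)$ has a cycle, apply Theorem 2 and Lemma 8.

Otherwise $G(\Gamma_M)$ is acyclic for every $\Gamma$-automaton $M$, since $\Gamma_M\subseteq\Gamma$. The clocks are fixed and the constants are unary, so $K$ is polynomial by Lemma 2. By Theorem 1, if $M$ has a witness then it has one of polynomial length. Its labels and the classes of its readings form a certificate, which can be checked in polynomial time by Lemmas 1 and 2. So conflict-freedom is in coNP. Hardness is Lemma 7, applied with $\tau=\mathit{true}$ or with any window of $\Gamma$ which some reading satisfies. ∎

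The same tools settle the natural classes in which the windows are part of the input.

**Theorem 4.** *With constants in binary, conflict-freedom is:*

- *(a) coNP-complete for reset-free automata, with any number of clocks;*
- *(b) coNP-complete for one-clock automata whose persistent norms use at most $d$ distinct windows, for each fixed $d\ge1$;*
- *(c) PSPACE-complete for one-clock automata. Hardness holds even with unary constants, resets to zero, and persistent norms only of the form $\mathcal F_{x\le c}(\ell)$.*

Parts (a) and (b) follow from Theorem 1 and Lemma 7. Part (c) uses nested deadlines to evaluate a quantified Boolean formula. Together with [16], it shows that unless P = PSPACE there is no polynomial-time reduction from conflict detection for one-clock automata to reachability in one-clock timed automata.

The exponent in Theorem 1 also has to grow linearly with $d$.

**Proposition 1.** *For fixed $d\ge1$ and every $B\ge2$, there is a one-clock automaton with $|\Gamma_M|=d$, $|Q|+m=O(B)$ and $K=O(1)$ which has a witness, but none of length less than $B^d$.*

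**Other predicates:** The soundness theorem of [2] allows arbitrary predicates, but a complete algorithm needs some restriction. Emptiness of timed automata is undecidable if guards may contain $x+y=1$ [4], even with three clocks [15]. Given such an automaton, label every edge with its own action, and place an ephemeral permission and prohibition of one action, with window $\mathit{true}$, on each final state. Events which fire no transition then only let time pass. With $\Delta=[0,\infty)$, as in [15], a witness exists exactly when a final state is reachable. Conflict-freedom is therefore undecidable for this larger class of predicates.

## 6. Case Study

We return to the resource-sharing contract of [2]. Its initial state is $q_1$, and all its guards are $\mathit{true}$.

| State | Norms | Transitions |
|---|---|---|
| $q_1$ | none | $A{:}\mathit{get}$ to $q_2$ |
| $q_2$ | none | $A{:}\mathit{release}$ to $q_1$; $B{:}\mathit{request}$ to $q_3$, resetting $t$ to 0 |
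| $q_3$ | persistent $\mathcal O_{t\le15}(A{:}\mathit{release})$ | $A{:}\mathit{release}$ to $q_1$; $A{:}\mathit{start}$ to $q_4$ |
| $q_4$ | ephemeral $\mathcal F_{\mathit{true}}(A{:}\mathit{release})$ and $\mathcal F_{\mathit{true}}(B{:}\mathit{request})$ | $A{:}\mathit{end}$ to $q_5$ |
| $q_5$ | none | $A{:}\mathit{start}$ to $q_4$; $A{:}\mathit{release}$ to $q_1$ |

The analysis of [2] reports a potential conflict in $q_4$. Ours confirms it with a witness: $\mathit{get}$, $\mathit{request}$ and $\mathit{start}$ at times 1, 2 and 3. At that point $t=1$, and $A$ is both obliged and forbidden to release the resource.

The repair proposed in [2] is to forbid starting a transaction in $q_3$. Accordingly, add $\mathcal F_{\mathit{true}}(A{:}\mathit{start})$ to $\mathit{eph}(q_3)$. The guards of the flattening record which norms are satisfied, but not which are violated. The flattening therefore still has a satisfiable transition carrying the obligation into $q_4$, and the earlier test reports the same conflict.

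In our conflict graph this edge is absent, because the event violates the new prohibition. Neither $q_4$ nor $q_5$ is reachable, and the two remaining norms concern different actions. Theorem 2 certifies that the repaired contract is conflict-free.

Finally, consider the contracts obtained by allowing a second window for persistent norms, with unary constants. For $\Gamma=\{t\le15,\ t\le30\}$, Theorem 3 makes their analysis coNP-complete. If the second deadline has its own clock, so that $\Gamma=\{t\le15,\ y\le30\}$, it is PSPACE-complete.

## 7. Conclusions

For timed contract automata with difference constraints, conflict analysis can be sound and complete within polynomial space. With fixed clocks, fixed windows and unary constants, its complexity depends on whether the relay graph has a cycle. The dichotomy does not classify persistent windows which mention both the global clock and another clock, although Theorems 1 and 2 apply to them. We have also not treated timeouts, or the more lenient notion of conflict mentioned in [2].

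## References

[1] R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2), 1994.

[2] S. Azzopardi and G. J. Pace. Sound conflict analysis for timed contract automata. arXiv:2410.12585, 2024. Short version: Conflict analysis for timed contract automata, *JURIX 2024*, 250–255.

[3] S. Azzopardi, G. J. Pace, F. Schapachnik and G. Schneider. Contract automata: an operational view of contracts between interactive parties. *Artificial Intelligence and Law* 24(3), 2016.

[4] B. Bérard and C. Dufourd. Timed automata and additive clock constraints. *Information Processing Letters* 75, 2000.

[5] P. Bouyer, C. Dufourd, E. Fleury and A. Petit. Updatable timed automata. *Theoretical Computer Science* 321, 2004.

[6] J. J. Camilleri and G. Schneider. Modelling and analysis of normative documents. *Journal of Logical and Algebraic Methods in Programming* 91, 2017.

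[7] S. Chircop, G. J. Pace and G. Schneider. An automata-based formalism for normative documents with real-time. *JURIX 2022*, 158–163.

[8] S. A. Cook. The complexity of theorem-proving procedures. *STOC 1971*.

[9] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation* 243, 2015.

[10] S. Fenech, G. J. Pace and G. Schneider. Automatic conflict detection on contracts. *ICTAC 2009*, 200–214.

[11] H. N. Gabow, S. N. Maheshwari and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2(3), 1976.

[12] P. Gastin, S. Mukherjee and B. Srivathsan. Fast algorithms for handling diagonal constraints in timed automata. arXiv:1904.08590, 2019.

[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[14] K. Kharraz, G. Schneider and M. Leucker. On conflicts and satisfiability in metric timed normative logics. *JURIX 2024*, 308–313.

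[15] S. Krishna, D. Latha and D. Reji. Three clocks suffice for undecidability of timed automata with additive constraints. arXiv:2612.07953, 2026.

[16] F. Laroussinie, N. Markey and Ph. Schnoebelen. Model checking timed automata with one or two clocks. *CONCUR 2004*.

[17] D. M. Mustafa et al. Sort-stratified semantics for temporal conflict detection in ODRL policies. arXiv:2606.23442, 2026.

[18] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2), 1970.

[19] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC 1973*.

## A. Proofs

**Proof of Lemma 2.** Scale the constants to integers. Two valuations lie in the same *region* for the bound $2C$ if they agree on all atoms $x\bowtie c$ with integer $c\le2C$, and on the ordering of the fractional parts of the clocks which are at most $2C$. Delays from valuations in the same region can be matched so as to reach the same region [1]. A positive delay can be matched by a positive one. This is automatic if the region changes. If it does not change, then no clock at most $2C$ has an integer value, and any sufficiently small positive delay will do.

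Let $v\approx v'$ if they lie in the same region and agree on all atoms $x-y\bowtie c$ with integer $|c|\le C$. Then (A1) is immediate, and (A3) holds because delays preserve differences.

For (A2), resets to integers preserve region equivalence. Consider an atom $x-y\bowtie c$ after a reset. If both clocks or neither are reset, the two valuations clearly agree on it. If exactly one is reset, the atom compares the other with an integer of absolute value at most $2C$, so they agree again.

A class is specified by at most one upper and one lower bound for each clock and each difference of clocks, with integer constants of absolute value at most $2C$. This gives the number of classes and their descriptions.

For a one-clock automaton, the non-negative constants of $M$ and 0 divide $[0,\infty)$ into $O(|M|)$ points and open intervals. Identify two valuations if the mentioned clock lies in the same part. For a reset-free automaton, let $U$ consist of the valuations in which all clocks are equal, and do the same with their common value. Conditions (A1)–(A3) are immediate in both cases.

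In all three cases, classes are conjunctions of linear constraints. Linear programming decides whether some $v$ in the current class and some $\delta\in\Delta$ give $u=v+\delta\in R$, and if so it provides a rational $u$ of polynomial size. Guards and windows can be evaluated at $u$. Along the ray $\{u+\delta:\delta\ge0\}$, an atom changes value only where a clock meets a constant. So whether $u$ closes a window is decided by evaluating the window at $u$, at these points, between successive ones, and beyond the last. This determines the outcome, which by Lemma 1 does not depend on the choice of $u$. ∎

**Proof of Lemma 3.** Follow the witness to position $i$, and then replay events $j+1,\dots,L$ using Lemma 1. Since $E_i=\mathit{eph}(q_i)=E_j$, the replay has the same states, clock classes and ephemeral sets as the original, and violates no ephemeral norm.

For $j\le k\le L$, let $D_k$ be the set of norms satisfied by some event in $(j,k]$. Let $A_k$ be the set of norms which are activated at some entry $a\in(j,k]$ and are satisfied by no event in $(a,k]$. After event $k$, the persistent sets of the original and of the replay are respectively

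$$P_k=(P_j\setminus D_k)\cup A_k\qquad\text{and}\qquad P'_k=(P_i\setminus D_k)\cup A_k.$$

For $k<L$, event $k+1$ violates no norm of $A_k$, because $A_k\subseteq P_k$. If it violated a norm of $P_i\setminus D_k$, that norm would be exposed at $j$. So the replay avoids $\bot$.

Let $n\in P_L$ be a norm of the conflicting pair, with anchor $a$. No event after $a$ satisfies $n$. If $a>j$ then $n\in A_L$. Otherwise $a\le i$, and $n\in P_i\setminus D_L$. In both cases $n\in P'_L$. The final ephemeral set and clock class are unchanged, so the shorter run ends in a conflicting configuration. ∎

**Proof of Lemma 4.** Let $n\in P_i$ have window $\tau$.

(a) No event in $(i,j]$ closes $\tau$. If $n$ is a prohibition or a permission, then $n\in P_j$, and (1) applies.

Suppose that $n$ is an obligation exposed at $j$. Then the epoch is followed by an event closing $\tau$, and no event of the epoch after $j$ hits $n$. Since $n$ is not exposed at $i$, some event of the epoch after $i$ hits it. The last such event is a milestone in $(i,j]$, which is a contradiction.

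(b) We claim that $n\in\mathit{pers}(q_i)$. This is clear if $i=0$. Otherwise the epoch of $i$ starts at some $f$ with $1\le f\le i$, and event $f$ closes $\tau$. That event removes all prohibitions and permissions with window $\tau$. No obligation with window $\tau$ is active when it occurs, since it would be violated. So $n$ was activated in $[f,i]$, where $i$ is the only entry. This proves the claim. Hence $n\in\mathit{pers}(q_j)\subseteq P_j$, and (1) applies.

(c) If $n$ is a prohibition or a permission, then no event after $j$ in the epoch of $j$ hits it. The first event of the next epoch, if there is one, satisfies it. So $n$ is not exposed at $j$.

If $n$ is an obligation, then no event after $i$ in the epoch of $i$ hits it. By (1), this epoch must be the last. So no event after $i$ violates $n$, and $n$ is not exposed at $j$. ∎

**Proof of Lemma 5.** Let $J$ be the set of entries, and take a minimal subfamily covering it. Every member is a set of consecutive entries which meets $J$, and none contains another. Order the members so that their minima, and hence their maxima, increase strictly.

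Let $S$ and $S'$ be successive members, with windows $\tau$ and $\sigma$. Let $s$ and $s'$ be the first entries of their respective epochs. Let $e$ be the last event in the epoch of $S$ whose reading satisfies $\tau$. Then $S$ consists of the entries strictly between $s$ and $e$. Moreover, $s$ and $s'$ are the entries immediately before $\min S$ and $\min S'$. We claim that

$$s<s'\le\max S<e\le\max S'.$$

The first inequality follows from $\min S<\min S'$. If the second failed, $s'$ would be an entry strictly between $S$ and $S'$, so it would lie in $J$ and be uncovered. The third follows from the description of $S$. The fourth holds because $\max S'$ is an entry after $s$ which is not in $S$.

Event $e$ thus lies in the $\sigma$-epoch of $S'$, and is not at its first position. Its reading satisfies $\tau$ and does not close $\sigma$, which gives (R2).

Let $f$ be the first position of that $\sigma$-epoch. Its first entry is $s'$, and $s$ is an earlier entry, so $s<f\le s'<e$. Event $f$ closes $\sigma$. It lies in the $\tau$-epoch of $S$ and is not at its first position, so it does not close $\tau$. This gives (R1).

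The windows of the cover therefore form a walk in $G(\Gamma)$. As the graph is acyclic, the walk has at most $|\Gamma|$ vertices. ∎

**Proof of Theorem 1.** Take a shortest witness.

*Absolute windows.* Let $\tau$ be an absolute window of a persistent norm. Once an event closes $\tau$, every later event does so too. Hence norms with window $\tau$ are hit only in the first $\tau$-epoch, and every entry outside that epoch is $\tau$-fresh.

For each such $\tau$, *mark* the $\tau$-milestones and the first event closing $\tau$, if there is one. Also mark the anchors. There are at most $2m+2$ marks. A *block* is a set of consecutive entries such that $(i,j]$ contains no mark whenever $i<j$ belong to it. The entries can be divided into at most $2m+3$ blocks. Any two entries of a block satisfy condition (a) or (b) of Lemma 4 for every absolute window of a persistent norm.

*The size of a block.* Say that $\tau\in\Gamma_M$ is *settled* on a block if every two entries of the block satisfy condition (a) of Lemma 4 for $\tau$. Put

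$$b_r=(N+1)^{r+1}\bigl(d(m+1)\bigr)^r.$$

We prove by induction on $r\le d$ that a block with at most $r$ unsettled windows has fewer than $b_r$ entries.

Call an entry of the block *free* if it is not busy for any unsettled window. The *type* of a free entry $k$ consists of $q_k$, $[v_k]$ and the set of unsettled windows for which $k$ is fresh. There are at most $N$ types.

Suppose that two free entries $i<j$ have the same type. For each unsettled window they are either both fresh or both spent. So Lemma 4 applies to every window of a persistent norm, whether absolute, settled or unsettled. There is no anchor in $(i,j]$, so Lemma 3 gives a shorter witness, which is impossible. The block therefore has at most $N$ free entries. For $r=0$ every entry is free, which proves the base case.

Let $r>0$. The entries which are not free form at most $N+1$ stretches of consecutive entries, each covered by spans of unsettled windows. By Lemma 5, each stretch divides into at most $d$ pieces of consecutive entries, each contained in a single such span. If that span has window $\tau$, the milestones of its epoch divide the piece into at most $m+1$ blocks on which $\tau$ is settled. Windows which were already settled remain so on these smaller blocks. By induction, the number of entries is at most

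$$N+(N+1)\,d(m+1)\,(b_{r-1}-1)<b_r.$$

*The length of the witness.* There are thus fewer than $(2m+3)b_d$ entries. Consider the positions from one entry up to, but excluding, the next, or up to $L$ for the last entry. The state is constant and the sets $P$ and $E$ only shrink, so the pair $(P,E)$ takes at most $m+1$ values. By Lemma 1, a shortest witness never repeats an abstract configuration. So there are at most $(m+1)K$ such positions, and $L<(2m+3)(m+1)Kb_d$. ∎

**Proof of Lemma 6.** For a node $s$, put $\varepsilon_s=\min_{x\in X}u_s(x)$, which lies in $\Delta$. Let $\rho_s$ reset each $x\in X$ to $u_s(x)-\varepsilon_s$, and let $g_s$ be the guard $\bigwedge_{x\in X}x=u_s(x)$.

The states are the nodes, with their persistent norms, together with a new initial state and a sink, which carry no norms. The initial state has one transition, with guard $\mathit{true}$, which enters the start node and applies its reset. Each edge $s\xrightarrow{\ell}s'$ becomes a transition $s\xrightarrow{\ell\mid g_s\mapsto\rho_{s'}}s'$. Every other occurrence of an action in $s$ leads to the sink, using the guard $\neg g_s$ or $\mathit{true}$. Finally, $\mathit{bad}$ carries the ephemeral norms $\mathcal P_{\mathit{true}}(\ell_*)$ and $\mathcal F_{\mathit{true}}(\ell_*)$ for a new action $\ell_*$.

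This automaton is deterministic. Its persistent norms all have the same modality, so it has a witness exactly when some run enters $\mathit{bad}$.

An execution gives a run, by waiting $\varepsilon_s$ in each node $s$. Conversely, take a run up to its first entry into $\mathit{bad}$. It leaves each node $s$ along an edge of the script, with reading $u_s$ on $X$. Any earlier events during that visit are attempts. These hit no obligation or prohibition, and close only windows which $u_s$ also closes. So they remove only prohibitions which the departing event would itself satisfy, and hence would not violate. Deleting them, together with the events in the initial state, gives an execution reaching $\mathit{bad}$. ∎

**Cells.** The remaining proofs use the following conventions. A *cell* $z$ has a window $\tau$, a finite set of values, and an action $(z,a)$ for each value $a$. It is *empty* if no norm on these actions is active.

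- To *write* $a$ to an empty cell, a script enters a node which activates $\mathcal F_\tau((z,b))$ for all $b\ne a$.
- To *read* the cell, it uses a node whose reading satisfies $\tau$, with an outgoing edge $(z,a)$ for each value $a$.
- To *erase* the cell, it performs an event which closes $\tau$.

Between a write and the next event closing $\tau$, a read can follow only the edge of the written value, and it leaves the cell unchanged. Edges which do not read a cell use actions occurring in no norm.

**Proof of Lemma 7.** We reduce from CNF satisfiability [8], in the manner of the reduction for paths avoiding forbidden pairs [11]. Choose a rational reading satisfying $\tau$, and use it at every node. Then $\tau$ is never closed.

Give each variable a Boolean cell with window $\tau$. The script first chooses and writes a value for each variable. It then passes through one node for each clause, and ends in $\mathit{bad}$. For each literal of the clause, this node has an edge $(z,a)$ to the next node, where $z=a$ is the assignment making the literal true. So $\mathit{bad}$ is reachable exactly when the formula is satisfiable, and Lemma 6 applies.

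If $\tau=\mathit{true}$, readings play no role. We can then use the script itself as the automaton, with guards $\mathit{true}$, no resets, and the same ephemeral pair at $\mathit{bad}$. ∎

**Proof of Lemma 8.** Let $\tau_0\to\dots\to\tau_{r-1}\to\tau_0$ be a cycle. Then $r\ge2$, and we take indices modulo $r$. By Definition 3 there are readings $w_i$ and $u_i$ such that:

- $w_i$ closes $\tau_{i+1}$ and does not close $\tau_i$;
- $u_i$ satisfies $\tau_i$, and closes neither $\tau_i$ nor $\tau_{i+1}$.

These conditions are Boolean combinations of rational linear inequalities, so the readings can be chosen rational. They depend only on $\Gamma$.

Fix a deterministic linear bounded automaton whose acceptance problem is PSPACE-complete [13]. On a given input, its configurations are words of some length $h$ over a fixed alphabet, with the control state attached to the scanned symbol. Each symbol of the next configuration is determined by the symbols at that position and its two neighbours. A halting configuration is its own successor.

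The script has $r$ disjoint *banks* of $h$ cells, and the cells of bank $i$ have window $\tau_i$. The start node writes the initial configuration to bank 0, and its outgoing event begins round 0. Round $i$ has two parts.

1. Perform one event with reading $w_i$.
2. Using only the reading $u_i$, read the cells of bank $i$ once each, from left to right, and write the next configuration to bank $i+1$.

If the configuration written is not accepting, round $i+1$ follows. If it is accepting, the script reads each cell of bank $i+1$ once with reading $u_{i+1}$, performs $r$ events with readings $w_0,\dots,w_{r-1}$, and enters $\mathit{bad}$. A node needs to remember only the round, its place within the round, the last three symbols read, and whether an accepting state has been written. So the script has polynomial size.

*Prohibitions.* Suppose that bank $i$ holds the current configuration at the start of round $i$. The first event erases bank $i+1$ and preserves bank $i$. The remaining events close neither window. So every read is correct, and bank $i+1$ ends the round holding the next configuration. The other banks concern different actions and have no effect. By induction, $\mathit{bad}$ is reachable exactly when the machine accepts.

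*Obligations.* Use the same script, except that writing $a$ to a cell $z$ of bank $i$ now activates the single obligation $\mathcal O_{\tau_i}((z,a))$.

Suppose that every read follows the edge of the written value. At the start of round $i$, only bank $i$ then has active obligations, and $w_i$ does not violate them. During the second part, only banks $i$ and $i+1$ have active obligations, and $u_i$ violates none of them. The reads discharge all those of bank $i$. After acceptance, the final reads discharge all remaining obligations, so the last $r$ events cause no violation. This execution reaches $\mathit{bad}$ exactly when the machine accepts.

Any other execution makes a first incorrect read, say of a cell $z$ in bank $i$. The obligation written to $z$ then remains active. Before the script can read $z$ again or enter $\mathit{bad}$, it must perform an event with reading $w_{i-1}$. That event closes $\tau_i$ and violates the obligation. So this execution cannot reach $\mathit{bad}$.

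In both cases Lemma 6 completes the reduction, since PSPACE is closed under complement. ∎

**Proof of Theorem 4.** In (a), every window is absolute, so $\Gamma_M$ is empty. In (b), $|\Gamma_M|\le d$, and the relay graph is acyclic by the first example after Definition 3. In both cases $K=O(|M|)$ by Lemma 2. Theorem 1 gives witnesses of polynomial length, which are checked as in the proof of Theorem 3. Hardness is Lemma 7 with $\tau=\mathit{true}$.

In (c), membership follows from Theorem 2. For hardness we reduce from the truth of a quantified Boolean formula $\mathsf Q_hz_h\cdots\mathsf Q_1z_1\,\varphi$ with $\varphi$ in CNF, which is PSPACE-complete [19].

Give $z_j$ a Boolean cell with window $x\le j$. The reading $x=1$ satisfies all these windows. The reading $x=j+1$ erases exactly the cells $z_1,\dots,z_j$. Every node uses the reading 1, except those which perform such an erasure. The script has nodes $\mathit{call}_j$ and $\mathit{done}_j$ for $0\le j\le h$, connected through auxiliary nodes as follows.

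- From $\mathit{call}_0$, pass through the clauses as in Lemma 7, and arrive at $\mathit{done}_0$.
- From $\mathit{call}_j$ with $j\ge1$, write a value to $z_j$ and go to $\mathit{call}_{j-1}$. The value is chosen freely if $\mathsf Q_j=\exists$, and is 0 if $\mathsf Q_j=\forall$.
- From $\mathit{done}_{j-1}$ with $1\le j\le h$, read $z_j$ and then erase $z_1,\dots,z_j$. If $\mathsf Q_j=\forall$ and the value read was 0, write 1 to $z_j$ and go to $\mathit{call}_{j-1}$. Otherwise go to $\mathit{done}_j$.

The start node is $\mathit{call}_h$, and $\mathit{bad}=\mathit{done}_h$.

Suppose that an execution is at $\mathit{call}_j$, with $z_1,\dots,z_j$ empty and the other cells holding an assignment $\alpha$. Until it next reaches $\mathit{done}_j$, it writes only to $z_1,\dots,z_j$ and uses only readings at most $j+1$. So $\alpha$ is preserved. We claim that it can reach $\mathit{done}_j$ exactly when $\mathsf Q_jz_j\cdots\mathsf Q_1z_1\,\varphi$ is true under $\alpha$.

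For $j=0$, this is the clause test. For $j\ge1$, each visit to $\mathit{call}_{j-1}$ meets the same hypothesis, with $\alpha$ extended by the value of $z_j$. That value is preserved until $\mathit{done}_{j-1}$, where it is read correctly. If $\mathsf Q_j=\exists$, the execution must pass from $\mathit{call}_{j-1}$ to $\mathit{done}_{j-1}$ for one value of its choice. If $\mathsf Q_j=\forall$, it must do so for 0 and then for 1. The claim follows by induction.

Taking $j=h$ and applying Lemma 6 gives the reduction. All constants are integers at most $h+1$, and all resets are to zero. ∎

**Proof of Proposition 1.** Use cells $z_1,\dots,z_d$ with the windows and readings of the preceding proof, but with values $0,\dots,B-1$. The script first writes 0 to every cell. It then repeatedly reads $z_1,z_2,\dots$ until it finds a cell $z_j$ holding a value $a<B-1$. It erases $z_1,\dots,z_j$, writes $a+1$ to $z_j$ and 0 to the earlier cells, and starts reading again. If every cell holds $B-1$, it enters $\mathit{bad}$.

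The script counts in base $B$, and performs at least one event for each of the $B^d$ counter values before entering $\mathit{bad}$. For fixed $d$ it has $O(B)$ nodes and norms. Its constants are at most $d+1$, so $K=O(1)$. By the proof of Lemma 6, the resulting automaton has a witness, and every witness contains an execution reaching $\mathit{bad}$. ∎
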